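\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inter}{int}

\begin{document}
\title{On the Convexification of Mixed-Integer Conic Sets by a Bounded Number of Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convexification by a Bounded Number of Functions}
\institute{}
\maketitle

\begin{abstract}
Du, Chen and Wei showed that one concave envelope convexifies a mixed-integer norm constraint when the continuous variables are free and a range condition holds. We drop both hypotheses, allow any proper cone, and determine exactly how many functions must be convexified in the worst case. Our main result is a classification. For $m$ continuous variables and a cone in $\R^q$ with $2\le m\le q-2$, this number is bounded for every constraint matrix in exactly two cases: the cone is second-order and the continuous variables are free, or the cone and the constraints on these variables are polyhedral. We describe the convex hull in both cases. In all other cases, $n$ binary variables can require $n$ functions, which is the trivial upper bound. The proof rests on a characterization of polytopes and ellipsoids by their parallel sections, with no smoothness or symmetry assumed.
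\end{abstract}

\section{Introduction}

The object of this paper is the mixed-integer conic set
\begin{equation}\label{eq:Z}
\cZ:=\{(x,y)\in\cX\times\cY:\ g(x)+By\in\cK\}.
\end{equation}
Here $\cK\subset\R^q$ is a proper cone (closed, convex, pointed and full-dimensional), $\cY\subseteq\R^m$ is closed and convex, and $B\in\R^{q\times m}$. The set $\cX\subseteq\R^n$ and the map $g:\cX\to\R^q$ are arbitrary. The main example is $\cX\subseteq\{0,1\}^n$.

When $\cK$ is the epigraph of a norm on $\R^p$, this class contains the sets
\begin{equation}\label{eq:norm}
\{(x,y)\in\cX\times\cY:\ \|Ax+By+d\|\le f(x)\}.
\end{equation}
Du, Chen and Wei \cite[Theorem~1 and Corollary~1]{DCW} convexify \eqref{eq:norm} by replacing $\cX$ with $\conv(\cX)$ and $f$ with its concave envelope $\hat f$. Their structural hypotheses are that $\cY=\R^m$ and that $d$ and the columns of $A$ lie in $\col(B)$. They show that this range condition can be arranged for the Euclidean norm. They also observe that it may be unattainable for other norms, and that constraints on $y$ can make the formula inexact.

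Their theorem reduces the convexification of a set to that of a few functions of $x$, however large $n$ is. To measure how far such a reduction extends, we say that $\cZ$ is \emph{convexified by $k$ functions} if there are a map $\phi:\cX\to\R^k$ and a set $\cC\subseteq\R^m\times\R^k$ with
\begin{equation}\label{eq:hull}
\conv(\cZ)=\{(x,y):\ \exists\tau\in\R^k,\ (x,\tau)\in\conv(\gr\phi),\ (y,\tau)\in\cC\}.
\end{equation}
Let $k(\cZ)$ be the least such $k$. The choice $\phi(x)=x$ gives $k(\cZ)\le n$, but then $\cC$ is just the hull we wanted to describe. In \cite{DCW} one has $k=m+1$, and $m$ of the functions are affine.

Earlier work related to ours falls into three groups. The first concerns conic mixed-binary sets. Atamt\"urk and G\'omez \cite{AG} and K{\i}l{\i}n\c{c}-Karzan et al.\ \cite{KKLS} convexify homogeneous conic constraints, each of which involves one function of the binary variables. The second concerns unions of convex sets without copies of the variables. Balas \cite{Balas}, Jeroslow \cite{Jeroslow} and Blair \cite{Blair} treat polyhedra with a common matrix. Vielma \cite{Vielma} treats general convex sets, including homothetic ones, through the Cayley embedding. Our hull formula uses the same mechanism, the additivity of support functions under Minkowski sums. That polyhedra with a common matrix are finitely generated under such sums is also classical \cite{McMullen}. The third group characterizes ellipsoids by their parallel sections. The closest results assume that these sections are homothetic; see the survey \cite{Soltan}. A finiteness condition on the volumes of the sections is studied in \cite{KMY}.

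In Section~\ref{sec:theory} we show that the worst-case value of $k(\cZ)$ is $\min\{n,\rho\}$, where $\rho$ depends only on $(\cK,B,\cY)$. We then prove the main result, which lists all pairs $(\cK,\cY)$ for which $\rho$ is finite for every $B$. Its geometric core is Theorem~\ref{thm:geom}, where homothety of parallel sections is weakened to finite-dimensionality of the span of their support functions. To our knowledge, the classification and Theorem~\ref{thm:geom} are new. In Section~\ref{sec:app} we write out the hull for an arbitrary second-order cone (SOC) constraint, without the positive definiteness required in \cite{DCW}.

\smallskip
\noindent\textbf{Notations.} We write $\gr\phi$ for the graph of $\phi$, $S^\circ$ for the polar of $S$, and $h_S(u)=\sup_{y\in S}u^\top y$ for its support function. The unit vectors are $e^1,\dots,e^n$. A convex body is a compact convex set with nonempty interior. A boundary point of a convex set is \emph{regular} if it has a unique supporting hyperplane, and \emph{singular} otherwise. Standard facts on convex sets are taken from \cite{Rock,Schneider}.

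\section{Ideal Formulation for $\cZ$}\label{sec:theory}

For $b\in\R^q$, define the fiber $F(b):=\{y\in\cY:b+By\in\cK\}$. We make two standing assumptions.

\smallskip
\noindent\textbf{Assumption 1.} \emph{$F(g(x))\neq\emptyset$ for all $x\in\cX$.}

\smallskip
\noindent\textbf{Assumption 2.} \emph{$\cY$ has nonempty interior and $B$ has full column rank.}

\smallskip
The first is obtained by shrinking $\cX$. When $\cY=\R^m$, the second is obtained by splitting off the kernel of $B$, as in \cite{DCW}.

All nonempty fibers have the same recession cone $R$, consisting of the recession directions $y$ of $\cY$ with $By\in\cK$. This cone is pointed, so $U:=\inter R^\circ$ is nonempty. Let $h_b$ be the restriction of $h_{F(b)}$ to $U$, where it is finite, and put
\[
\rho=\rho(\cK,B,\cY):=\dim\aff\{h_b:\ F(b)\ne\emptyset\}\in\{0,1,\dots,\infty\}.
\]

\begin{theorem}\label{thm:hull}
\begin{enumerate}
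\item[(a)] Suppose $h_{g(x)}=h_0+\sum_{i=1}^k\phi_i(x)h_i$ for all $x\in\cX$, for some functions $h_0,\dots,h_k:U\to\R$. Then \eqref{eq:hull} holds with
\[
\cC=\Big\{(y,\tau):\ u^\top y\le h_0(u)+\sum_{i=1}^k\tau_ih_i(u)\ \text{ for all }u\in U\Big\}.
\]
If $\rho<\infty$, one can take $k=\rho$ and $\phi_i(x)=h_{g(x)}(u^i)$, where the directions $u^i\in U$ and the set $\cC$ do not depend on $n$, $\cX$ or $g$.
\item[(b)] For each $n$, the maximum of $k(\cZ)$ over $\cX\subseteq\R^n$ and $g$ is $\min\{n,\rho\}$. It is attained with $\cX=\{0,e^1,\dots,e^n\}$ and $g$ affine.
\end{enumerate}
\end{theorem}

The main result decides when $\rho$ is finite.

\begin{theorem}\label{thm:main}
Let $2\le m\le q-2$. Then $\rho(\cK,B,\cY)<\infty$ for every $B$ of full column rank if and only if one of the following holds.
\begin{enumerate}
\item[(i)] $\cK$ is linearly isomorphic to the second-order cone and $\cY=\R^m$.
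\item[(ii)] $\cK$ and $\cY$ are polyhedral.
\end{enumerate}
In case (i), $\rho\le m+1$, and $\cZ$ is convexified by $m+1$ functions of which $m$ are linear in $g(x)$. In case (ii), if $\cK$ and $\cY$ are given by $\ell$ inequalities in total, then $\rho\le m+\binom{\ell}{m-1}$ and $\cC$ can be taken to be a polyhedron. In all other cases, given any compact base of $\cK$, some $B$ with columns parallel to that base has $\rho=\infty$.
\end{theorem}

The proofs use two auxiliary results, both proved in Appendix~\ref{app}. The first is standard.

\begin{lemma}\label{lem:sum}
For finitely many nonempty fibers $F(b^j)$ and weights $\lambda_j>0$,
\[
\textstyle\sum_j\lambda_jF(b^j)=\{y:\ u^\top y\le\sum_j\lambda_jh_{b^j}(u)\text{ for all }u\in U\}.
\]
\end{lemma}

A family of nonempty compact convex sets has \emph{finite rank} if its support functions span a finite-dimensional space. This property survives adding translates, positive dilates and Hausdorff limits. It also passes to the images under a fixed linear map. Finally, it passes to the faces in a fixed direction, since their support functions are directional derivatives of the original ones.

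\begin{theorem}\label{thm:geom}
Let $K\subset\R^p$ be a convex body and $2\le m<p$. Suppose that for every $m$-dimensional subspace $L$, the sections of $K$ parallel to $L$ have finite rank. Then $K$ is a polytope or an ellipsoid.
\end{theorem}

We also use two classical theorems about a closed convex set and one of its interior points. If all two-dimensional sections through that point are polyhedral, the set is polyhedral \cite{Klee}. If all of them are ellipses, the set is an ellipsoid \cite[(16.12)]{Busemann}.

\begin{proof}[of Theorem~\ref{thm:hull}]
(a) A point $(x,y)$ lies in $\conv(\cZ)$ if and only if there is a convex combination $x=\sum_j\lambda_jx^j$ of points of $\cX$, with positive weights, such that $y\in\sum_j\lambda_jF(g(x^j))$. By Lemma~\ref{lem:sum}, the last condition says that $(y,\sum_j\lambda_j\phi(x^j))\in\cC$. This is \eqref{eq:hull}. On a $\rho$-dimensional affine space of functions, the evaluations at $\rho$ suitable points $u^i$ are affine coordinates, which gives the second claim.

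(b) The upper bound follows from (a) and $k(\cZ)\le n$. Let $N=\min\{n,\rho\}$ and choose $b^0,\dots,b^N$ with $h_{b^0},\dots,h_{b^N}$ affinely independent. Define the affine map $g$ by $g(0)=b^0$, $g(e^j)=b^j$ for $j\le N$, and $g(e^j)=b^0$ for $j>N$.

Suppose \eqref{eq:hull} holds. Since $\cX$ is affinely independent, $\conv(\gr\phi)$ is the graph of an affine map $\Phi:\conv(\cX)\to\R^k$. Thus $\Phi(x)$ determines the fiber of $\conv(\cZ)$ over $x$. For $x\in\conv\{0,e^1,\dots,e^N\}$, the support function of this fiber on $U$ is $h_{b^0}+\sum_jx_j(h_{b^j}-h_{b^0})$, which determines $x$. So $\Phi$ is injective on an $N$-simplex, and $k\ge N$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{Sufficiency of (i).} The subspace $\col(B)$ meets $\cK$ only at $0$, or meets its interior, or touches it along a ray. Choose a basis adapted to $\col(B)$ and the Lorentz form, and change $y$ linearly. In the three cases, the constraint $b+By\in\cK$ becomes, respectively,
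\[
\|(w,v)\|_2\le r;\qquad \|(w',v)\|_2\le w_m;\qquad \|w'\|_2^2+\|v\|_2^2\le rw_m,\ \ r,w_m\ge0 .
\]
Here $w=(w',w_m)=y+c$, and $c,v,r$ are linear functions of $b$. When the fiber is nonempty, these constraints are equivalent to
\begin{equation}\label{eq:forms}
\begin{array}{lll}
\text{(E)}\quad&\|w\|_2\le\psi,&\psi:=\sqrt{r^2-\|v\|_2^2};\\[2pt]
\text{(H)}&\|(w',\psi)\|_2\le w_m,&\psi:=\|v\|_2;\\[2pt]
\text{(P)}&\|w'\|_2^2\le r(w_m-\psi),\ \ w_m\ge\psi,\qquad&\psi:=\|v\|_2^2/r,
\end{array}
\end{equation}
with $0/0:=0$. For arbitrary $c$ and $\psi,r\ge0$, the sets of $y$ defined by the three constraints have the following support functions on $U$:
\begin{equation}\label{eq:supp}
\begin{gathered}
-u^\top c+\psi\|u\|_2,\qquad -u^\top c-\psi\sqrt{u_m^2-\|u'\|_2^2},\\
-u^\top c+\psi u_m+r\frac{\|u'\|_2^2}{4|u_m|}.
\end{gathered}
\end{equation}
Hence $\rho\le m+1$. Theorem~\ref{thm:hull}(a) applies with $\phi=(c,\psi)$ in cases (E) and (H), and with $\phi=(c',c_m-\psi,r)$ in case (P).

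\emph{Sufficiency of (ii).} The fibers have the form $\{y:My\le\beta\}$, where $M$ is a fixed $\ell\times m$ matrix of rank $m$. Suppose first that exactly $m$ inequalities are tight at each vertex. The support function is piecewise linear on $U$. Its gradient jumps only across the normal cones of the bounded edges, and the jump is the edge vector. Each such cone is generated by $m-1$ rows of $M$, and these rows determine the edge vector up to a scalar. So the distributional Hessian is a linear combination of at most $\binom{\ell}{m-1}$ fixed measures. A positively homogeneous function on $U$ with zero Hessian is linear. These support functions therefore span a space of dimension at most $m+\binom{\ell}{m-1}$.

A small generic increase of $\beta$ shows that every other $h_b$ is a pointwise limit of such functions, so it lies in the same space. Every function in this space is linear on each cell cut from $U$ by the hyperplanes spanned by rows of $M$. Hence finitely many linear inequalities describe $\cC$.

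\emph{Necessity.} Choose coordinates in which the given base is $K\times\{1\}$, with $K\subset\R^{q-1}$ and $0\in\inter K$. Assume that $\rho<\infty$ whenever $By=(B_0y,0)$ with $B_0$ injective. For $r>0$,
\[
F(a,r)=\cY\cap B_0^{-1}(rK-a),
\]
where $B_0^{-1}$ denotes the preimage. Fix $y^0\in\inter\cY$. For each $z\in K$ and all small $r>0$, we have $F(rz-B_0y^0,r)=y^0+rB_0^{-1}(K-z)$. So the sections of $K$ parallel to $\col(B_0)$ have finite rank. By Theorem~\ref{thm:geom}, $K$ is an ellipsoid or a polytope.

To determine $\cY$, put $K_0=B_0^{-1}K$. Every nonempty set $\cY\cap(y+rK_0)$ with $y\in\R^m$ and $r>0$ is a fiber. We use the \emph{length measure} of a planar convex body, which is the image of arc length under the outer normal map. It equals $h''+h$ on the unit circle, so it depends linearly on the support function $h$.

Let $K$ be an ellipsoid, and choose $B_0$ so that $K_0$ is a ball. If $\cY\ne\R^m$, it has a regular boundary point $y^1$. As $r\downarrow0$, the sets $(\cY-y^1)/r$ increase to a dense subset of a half-space. Taking limits of dilated fibers, we find that the caps cut from $K_0$ by translates of this half-space have finite rank. So do their projections onto a plane containing the normal of the half-space, which are caps of a disc. Apart from one atom, the length measures of these caps are uniform on strictly nested arcs. They are linearly independent, a contradiction. Thus (i) holds.

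Let $K$ be a polytope, and suppose that $\cY$ is not polyhedral. By Klee's theorem, $\cY\cap\Pi$ is not polyhedral for some plane $\Pi$ through $y^0$. Choose $B_0$ so that $K_0$ has a two-dimensional face $P$ parallel to $\Pi$ (with $P=K_0$ if $m=2$). The nonempty sets $\cY\cap(y+rP)$ are faces of fibers in a fixed direction, so they have finite rank.

The planar set $\cY\cap\Pi$ has infinitely many normals at regular boundary points. For any $N$, take $N$ such points whose normals are distinct and are not edge normals of $P$. Surround these normals by disjoint arcs that avoid the edge normals of $P$. Intersect $\cY$ with a small homothet of $P$ in $\Pi$ that has the $j$th point in its relative interior. The length measure of the result is positive on the $j$th arc and zero on the others. So the rank is at least $N$ for every $N$, a contradiction. Thus (ii) holds.\qed
\end{proof}

The restriction on $m$ cannot be removed. If $m=1$, the fibers are intervals and $\rho\le2$. If $m\ge q-1$ and $\cY=\R^m$, every nonempty fiber is a translate of $R$ or a homothet of one of at most two fixed sets, so $\rho\le m+2$. For free $y$, the classification therefore covers all dimensions.

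To recover the result of \cite{DCW}, write $Ax+d=Bc(x)$ with $c$ affine. The fibers of \eqref{eq:norm} are then $-c(x)+f(x)\{y:\|By\|\le1\}$. Theorem~\ref{thm:hull}(a) describes the hull by $\|Ax+By+d\|\le\tau$ and $(x,\tau)\in\conv(\gr f)$. If $\cX$ is compact and $f$ is upper semi-continuous, the hull is compact and the largest admissible $\tau$ is $\hat f(x)$ \cite[Lemma~1]{DCW}. Without the range condition, Theorems~\ref{thm:hull} and~\ref{thm:main} give the following, on taking the unit ball as the base.

\begin{corollary}
Fix a norm on $\R^p$ and a set $\cY\subseteq\R^m$ as above, with $2\le m<p$. Let $\cZ$ be the set \eqref{eq:norm}.
\begin{enumerate}
\item[(a)] Suppose the norm comes from an inner product and $\cY=\R^m$, or the norm and $\cY$ are polyhedral. Then $k(\cZ)$ is bounded independently of $n,\cX,A,B,d,f$.
\item[(b)] Otherwise there is a matrix $B$ such that, for every $n$, some instance with $\cX\subseteq\{0,1\}^n$ and affine $f$ has $k(\cZ)=n$.
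\end{enumerate}
\end{corollary}

Part (b) covers the $\ell_r$-norms with $r\notin\{1,2,\infty\}$, and the Euclidean norm with any $\cY\ne\R^m$. On the simplices used in the proof, all concave and convex envelopes are affine. So the lower bound applies equally to descriptions in which $x$ enters the constraints on $y$ through $k$ separate envelopes. The two examples below fall on opposite sides of the classification.

\begin{example}
In \eqref{eq:norm}, take the $\ell_\infty$-norm on $\R^3$, $By=(y_1,y_2,y_1+y_2)$ and $\cY=[0,1]^2$, with $A,d,f$ arbitrary subject to Assumption~1. Let $u^1,\dots,u^6$ be the vectors $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$, and let $\phi_i(x)$ be the maximum of $(u^i)^\top y$ over the fiber at $x$. The support function of each fiber is linear between angularly consecutive $u^i$. Hence \eqref{eq:hull} holds with $\cC=\{(y,\tau):(u^i)^\top y\le\tau_i,\ i=1,\dots,6\}$, although $y$ is constrained and the range condition need not hold.\hfill$\blacksquare$
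\end{example}

\begin{example}
Let $\cZ=\{(x,y)\in\cX\times[0,1]^2:\|y\|_2\le f(x)\}$, where $\cX=\{0,e^1,\dots,e^n\}$ and $f$ takes $n+1$ distinct values in $(1,\sqrt2)$. For the fiber of radius $r$, the non-atomic part of the length measure has density $r$ on the angles between $\arccos(1/r)$ and $\arcsin(1/r)$. These measures are linearly independent, so the proof of Theorem~\ref{thm:hull}(b) gives $k(\cZ)=n$.\hfill$\blacksquare$
\end{example}

\section{Applications to Mixed-Integer Second-Order Cone Programming}\label{sec:app}

Consider a general SOC constraint, with $y$ on both sides:
\begin{equation}\label{eq:soc}
\cZ=\{(x,y)\in\cX\times\R^m:\ \|Ax+By+d\|_2\le a_x^\top x+a_y^\top y+a_0\}.
\end{equation}
Here Assumption~2 concerns $B$ with the row $a_y^\top$ appended. In the normal forms \eqref{eq:forms}, the quantities $c$ and $r$ are now affine in $x$, and only $\psi$ is nonlinear.

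\begin{proposition}
Let $\cX$ be finite, and write \eqref{eq:soc} in the applicable form of \eqref{eq:forms}. Then $\conv(\cZ)$ is obtained by replacing $\cX$ with $\conv(\cX)$ and $\psi$ with its envelope over $\cX$. The envelope is the concave one in case (E) and the convex one in cases (H) and (P).
\end{proposition}

\begin{proof}
By \eqref{eq:supp} and Theorem~\ref{thm:hull}(a), the hull is obtained by replacing $\psi$ with a variable $\tau$ such that $(x,\tau)\in\conv(\gr\psi)$. Note that $\tau\ge0$. Constraint (E) is weakest at the largest admissible $\tau$, and (H) and (P) are weakest at the smallest.\qed
\end{proof}

Case (E) is $B^\top B-a_ya_y^\top\succ0$, and is due to \cite{DCW}. After the change of variables, case (H) has the form treated in \cite{AG,KKLS}. Together with (P), they cover every SOC constraint with free $y$. In particular, one envelope convexifies the distributionally robust chance constraint of \cite[Section~4]{DCW}, taken without the bounds on $y$, at every risk level. The reformulation given there needs the risk level to be small enough for (E) to hold.

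\section{Conclusions}

We have determined how many functions are needed to convexify a mixed-integer conic set. For $2\le m\le q-2$, a bounded number suffices for every constraint matrix only for second-order cones with free continuous variables and for polyhedral data. In this range, semidefinite cones of order at least three and products of nonpolyhedral second-order cones admit no such bound.

The lower bound concerns descriptions of the form \eqref{eq:hull} and does not exclude other extended formulations. Other cones can still have finite $\rho$ for particular matrices $B$, and describing $\conv(\gr\phi)$ may itself be hard. It would be useful to classify those matrices, and to find how many functions an approximation of the hull requires.

\begin{thebibliography}{99}
\bibitem{AFP} Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
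\bibitem{AIM} Astala, K., Iwaniec, T., Martin, G.: Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane. Princeton University Press (2009)
\bibitem{AG} Atamt\"urk, A., G\'omez, A.: Submodularity in conic quadratic mixed 0--1 optimization. Oper. Res. \textbf{68}, 609--630 (2020)
\bibitem{Balas} Balas, E.: On the convex hull of the union of certain polyhedra. Oper. Res. Lett. \textbf{7}, 279--283 (1988)
\bibitem{Blair} Blair, C.: Representation for multiple right-hand sides. Math. Program. \textbf{49}, 1--5 (1990)
\bibitem{Busemann} Busemann, H.: The Geometry of Geodesics. Academic Press (1955)
\bibitem{DCW} Du, G., Chen, R., Wei, L.: On the convexification of a class of mixed-integer conic sets. arXiv:2511.00452 (2025)
\bibitem{Jeroslow} Jeroslow, R.G.: A simplification for some disjunctive formulations. Eur. J. Oper. Res. \textbf{36}, 116--121 (1988)
\bibitem{KKLS} K{\i}l{\i}n\c{c}-Karzan, F., K\"u\c{c}\"ukyavuz, S., Lee, D., Shafieezadeh-Abadeh, S.: Conic mixed-binary sets: convex hull characterizations and applications. arXiv:2012.14698
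\bibitem{Klee} Klee, V.: Some characterizations of convex polyhedra. Acta Math. \textbf{102}, 79--107 (1959)
\bibitem{KMY} Koldobsky, A., Merkurjev, A., Yaskin, V.: On polynomially integrable convex bodies. Adv. Math. \textbf{320}, 876--886 (2017)
\bibitem{KM} Kovalev, L.V., Maldonado, D.: Mappings with convex potentials and the quasiconformal Jacobian problem. Illinois J. Math. \textbf{49}, 1039--1060 (2005)
\bibitem{McMullen} McMullen, P.: Representations of polytopes and polyhedral sets. Geom. Dedicata \textbf{2}, 83--99 (1973)
\bibitem{NS} Nomizu, K., Sasaki, T.: Affine Differential Geometry. Cambridge University Press (1994)
\bibitem{Rock} Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
\bibitem{Schneider} Schneider, R.: Convex Bodies: The Brunn--Minkowski Theory, 2nd edn. Cambridge University Press (2014)
\bibitem{Soltan} Soltan, V.: Classes of homothetic convex sets. Extracta Math. \textbf{39}(2) (2024)
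\bibitem{Vielma} Vielma, J.P.: Small and strong formulations for unions of convex sets from the Cayley embedding. Math. Program. \textbf{177}, 21--53 (2019)
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[of Lemma~\ref{lem:sum}]
Since $R$ is pointed, the sum is closed and has recession cone $R$ \cite[Corollary~9.1.1]{Rock}. The domain of its support function therefore has interior $U$ \cite[Corollary~14.2.1]{Rock}. On $U$ this function equals $\sum_j\lambda_jh_{b^j}$. Its other values are limits along segments from $U$ \cite[Theorem~7.5]{Rock}, so the inequalities with $u\in U$ imply all the others.\qed
\end{proof}

The rest of the appendix proves Theorem~\ref{thm:geom}, and its notation is independent of the main text. Until Section~\ref{app:high}, $K\subset\R^3$ is a convex body whose sections parallel to any given plane have finite rank. We show that the normalized Hessian of $\partial K$ has a limit at each regular point outside the facets. If one of these limits is nonsingular, $K$ is an ellipsoid. Otherwise $K$ is a polytope.

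\subsection{Corners and Edges}

A \emph{vertex} of $K$ is a point with a three-dimensional normal cone. \emph{Edges} and \emph{facets} are faces of dimension one and two; edges need not be exposed. Any convex body in $\R^3$ has countably many vertices and facets. Each boundary point is extreme or lies in the relative interior of an edge or a facet. If a plane meets $\inter K$, the normal cones of the section are the projections of those of $K$.

In coordinates $(s,t)\in\R^2\times\R$, let $K_t=\{s:(s,t)\in K\}$ and $h(t,u)=h_{K_t}(u)$. Here $t$ ranges over the open interval $I$ of heights of $\inter K$. The function $h$ is continuous, concave in $t$ and convex in $u$. Choose a basis $b_i=h(t_i,\cdot)$ of the span of the functions $h(t,\cdot)$, and points $u^j$ for which the matrix $(h(t_i,u^j))$ is nonsingular. Then
\begin{equation}\label{eq:sep}
h(t,u)=\sum_ia_i(t)b_i(u),\qquad b_i=h(t_i,\cdot),\quad a_i\in\spn\{h(\cdot,u^j)\}_j .
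\end{equation}
In particular, the $a_i$ are locally Lipschitz. Since nonsingularity is an open condition, the $u^j$ can be taken from any dense set. The same construction applies to the restriction of $h$ to any product set.

\begin{lemma}\label{lem:corner}
In a family of planar convex bodies of finite rank, only countably many two-dimensional cones occur as normal cones.
\end{lemma}

\begin{proof}
Let $V$ be the span of the support functions. For an open arc $J$ of the unit circle, let $V_J$ consist of the members of $V$ that agree on $J$ with a linear function. Let $J$ be the open arc of normals at a corner of one of the bodies, and exhaust it by increasing arcs whose endpoints have rational angles. The corresponding subspaces decrease and hence stabilize. So $V_{J_0}=V_J$ for some rational arc $J_0\subseteq J$. The support function of the body is linear on $J$ and on no larger open arc. Thus $J$ is the largest open arc containing $J_0$ on which all members of $V_{J_0}$ are linear, and $J_0$ determines $J$.\qed
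\end{proof}

\begin{lemma}\label{lem:skeleton}
\begin{enumerate}
\item[(a)] $K$ has countably many normal cones of dimension at least two. Hence its singular points lie on countably many lines, and only countably many of them are extreme.
\item[(b)] The edges of $K$ have finitely many directions.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z$ have a two-dimensional normal cone $N$, and let $\nu$ span a boundary ray of $N$. Choose three linearly independent rational vectors $\xi\notin\spn N$. For each, the plane $z+\xi^\perp$ meets $\inter K$, and the projection of $\nu$ spans a boundary ray of the two-dimensional normal cone of this section at $z$. By Lemma~\ref{lem:corner}, the planes $\spn\{\xi,\nu\}$ belong to a countable family independent of $z$. Two of the three planes are distinct, and they determine $\R\nu$. So there are countably many cones $N$. Points with a common normal cone of dimension at least two lie on a line, and a line contains at most two extreme points.

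(b) Suppose that edges $\sigma_j$ have pairwise nonparallel unit directions $w^j\to w$, none parallel to $w$, and relative interior points $z^j\to z$. The unit vectors $\xi\perp w$ for which $z+\xi^\perp$ meets $\inter K$ form a nonempty open subset of a circle. Choose one with $\xi^\top w^j\ne0$ for all $j$, and use it as the height direction.

Let $s^\pm(t,u)$ be the two endpoints, possibly equal, of the face of $K_t$ in direction $u\ne0$. They are obtained linearly from $h(t,\cdot)$ by one-sided differentiation. So \eqref{eq:sep} gives $s^\pm(t,u)=\sum_ia_i(t)s^\pm(t_i,u)$. Near the height of $z$, these curves are therefore Lipschitz in $t$ with a constant $\Lambda$ independent of $u$.

Take a supporting plane containing $\sigma_j$, and let $u\neq0$ be the projection of its outer normal. The point of $\sigma_j$ at height $t$ is extreme in the section, so it is given by $s^+(t,u)$ or $s^-(t,u)$. One of the two signs occurs at two different heights near that of $z^j$. Hence $1/|\xi^\top w^j|\le1+\Lambda$ for large $j$, contradicting $\xi^\top w^j\to0$.\qed
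\end{proof}

\subsection{The Hessian Measure}

A \emph{chart} consists of linear coordinates $(s,t,\zeta)\in\R^3$ and the convex function $\zeta=\theta(s,t)$ describing the lower boundary of $K$ over the interior $D$ of its projection. Every boundary point lies on the graph of some chart, and we identify $D$ with that graph. The distributional Hessian is a measure
\[
D^2\theta=G\mu,\qquad \mu=\Delta\theta,\qquad G\succeq0,\quad\operatorname{tr}G=1 .
\]
A linear change of $(s,t)$ preserves the null sets of $\mu$ and changes $G$ by a congruence and a renormalization. Call a boundary point \emph{ordinary} if it is regular and lies in no facet. Every neighborhood of an ordinary point has positive $\mu$-measure.

For $u\in\R$, let $\eta(t,u)=\max\{us-\zeta:(s,t,\zeta)\in K\}$. This is the support function of the section at $t$, evaluated at $(u,-1)$. So $\eta=\sum_ia_i(t)b_i(u)$ as in \eqref{eq:sep}, with $b_i$ convex and Lipschitz. If $u=\theta_s(s,t)$, the nonnegative function $\eta(\cdot,u)+\theta(s,\cdot)-us$ vanishes at $t$. Differentiating gives
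\begin{equation}\label{eq:HJ}
\theta_t=E(t,\theta_s)\quad\text{a.e.},\qquad E(t,u):=-\sum_ia_i'(t)b_i(u).
\end{equation}
Consider an open rectangle in $D$. Suppose that, for almost every $t$ in it, $u\mapsto E(t,u)-cu$ is $\varepsilon$-Lipschitz on the range of $\theta_s$ over the rectangle. Then $\varepsilon\theta_s\pm(\theta_t-c\theta_s)$ is a nondecreasing function of $\theta_s$, and hence of $s$. Its distributional $s$-derivative is nonnegative, so
\begin{equation}\label{eq:wedge}
|G_{12}-cG_{11}|\le\varepsilon G_{11}\qquad\mu\text{-a.e. on the rectangle.}
\end{equation}
The $a_i'$ are locally bounded. Thus, in any linear coordinates $(s,t)$, every point of $D$ has a neighborhood and a constant $\Lambda>0$ for which
\begin{equation}\label{eq:bound}
|G_{12}|\le\Lambda G_{11}\qquad\mu\text{-a.e.}
\end{equation}

\begin{lemma}\label{lem:limit}
At every ordinary point $z\in D$, the matrix $G$ has a $\mu$-essential limit $G_*(z)$.
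\end{lemma}

\begin{proof}
Given a direction $v\in\R^2$, take it as the $s$-axis, and write $z=(s_0,t_0)$ and $u_0=\theta_s(z)$. For all but countably many $v$, the following two statements hold.

First, $\eta(t,\cdot)$ is differentiable at $u_0$ for every $t\in I$. Otherwise some face of $K$ with outer normal of the form $(u_0,\ast,-1)$ contains a segment parallel to $(1,0,u_0)$, the tangent vector at $z$ above $v$. That face is an edge or a facet. If it is a facet, it is not parallel to the tangent plane at $z$, for it would then contain $z$. So each edge direction and each facet excludes at most one $v$, and Lemma~\ref{lem:skeleton}(b) applies.

Second, $\eta(\cdot,u)$ is differentiable at $t_0$ for all but countably many $u$. A failure gives a point in the plane $t=t_0$ with two different outer normals of the form $(u,\ast,-1)$. If this point is a vertex, it is the lowest point of $K$ on its vertical line and differs from $z$, so it excludes only one $v$. Otherwise its normal cone spans $(1,0,u)^\perp$, which by Lemma~\ref{lem:skeleton}(a) leaves countably many $u$.

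For such $v$, we can choose the $b_i$ convex and differentiable at $u_0$, and the $a_i$ as linear combinations of concave functions differentiable at $t_0$. The derivative of a convex function is continuous relative to the set where it exists. Hence $\partial_uE$ has a limit $c$ at $(t_0,u_0)$, and $\theta_s\to u_0$ at $z$. So for every $\varepsilon>0$, inequality \eqref{eq:wedge} holds near $z$.

Let $\Sigma$ be the intersection of the $\mu$-essential ranges of $G$ over all neighborhoods of $z$. It is nonempty by compactness, and it suffices to show that it is a single point. Every $M\in\Sigma$ satisfies $M_{12}=cM_{11}$. So for $M,M'\in\Sigma$ we have $\det(Mv,M'v)=0$. This condition does not depend on the coordinates, and by continuity it holds for all $v$. If $M+M'$ is invertible, every vector is an eigenvector of $(M+M')^{-1}M$, so $M$ and $M'$ are proportional. If $M+M'$ has rank one, they are proportional because both are positive semidefinite. Their traces are equal, so $M=M'$.\qed
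\end{proof}

\subsection{The Ellipsoidal Case}

We use the following facts from \cite[Chapters~3, 5 and~15]{AIM}. A planar map $T\in W^{1,2}_{\rm loc}$ is quasiregular if $|\bar\partial T|\le k|\partial T|$ a.e.\ for some $k<1$, and quasiconformal if it is also a homeomorphism.
\begin{enumerate}
\item[(Q1)] A uniformly bounded sequence of quasiregular maps with a common $k$ has a subsequence converging locally uniformly to a quasiregular map. A nonconstant quasiregular map on a disc has discrete fibers.
\item[(Q2)] A quasiconformal map and its inverse are locally H\"older continuous, and its Jacobian is positive a.e.
\item[(Q3)] If the coefficient $\bar\partial T/\partial T$ of a quasiconformal map agrees a.e.\ with a $C^{j,a}_{\rm loc}$ function, where $j\ge0$ and $0<a<1$, then $T$ is a $C^{j+1,a}_{\rm loc}$ diffeomorphism.
\end{enumerate}
The link between convex functions and quasiconformal gradients, used in Step~1 below, is developed in \cite{KM}.

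\begin{lemma}\label{lem:quadric}
If $z$ is ordinary and $G_*(z)\succ0$, then near $z$ the function $\theta$ is smooth, $D^2\theta\succ0$, and the graph of $\theta$ lies in a quadric.
\end{lemma}

\begin{proof}
\emph{Step 1: the gradient is quasiconformal.} Choose $(s,t)$ so that the off-diagonal entry of $G_*(z)$ is positive. For some disc $D_0$ around $z$ and some $\delta>0$, we then have $G\succeq\delta\,\mathrm{Id}$ and $G_{12}\ge\delta$ $\mu$-a.e.\ on $D_0$. The map $T=\theta_s+\mathrm{i}\theta_t$ satisfies
\begin{equation}\label{eq:beltrami}
\partial T=\mu/2,\qquad\bar\partial T=(G_{11}-G_{22}+2\mathrm{i}G_{12})\,\partial T .
\end{equation}
The coefficient has modulus at most $1-2\delta$. So the mollifications of $T$ are uniformly bounded and quasiregular with a common constant. By (Q1), $\theta$ is $C^1$ and $T$ is quasiregular on $D_0$. It is nonconstant because $\mu(D_0)>0$. Its fibers are discrete, and they are convex because $\theta$ is convex. Hence $T$ is injective, and so quasiconformal.

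\emph{Step 2: smoothness.} Write $C^{j+}$ for the $C^j$ functions whose $j$th derivatives are locally H\"older continuous. We show by induction that $T$ and $T^{-1}$ are $C^{j+}$ for all $j$. The case $j=0$ is (Q2). Assume the claim for $j$, and work near an arbitrary point of $D_0$.

The map $\Psi(s,t)=(t,\theta_s(s,t))$ has a local inverse of class $C^{j+}$. For $j\ge1$ this is the inverse function theorem, since $\theta_{ss}>0$. For $j=0$, inequality \eqref{eq:bound} gives
\begin{align*}
|T(s,t)-T(s',t)|&\le(1+\Lambda)\,|\theta_s(s,t)-\theta_s(s',t)|\\
&\le(1+\Lambda)\big(|\theta_s(s,t)-\theta_s(s',t')|+|T(s',t')-T(s',t)|\big).
\end{align*}
By (Q2), $|s-s'|$ is then at most a constant times a positive power of $|\Psi(s,t)-\Psi(s',t')|$. Thus $\Psi$ is injective, hence open, and its inverse is H\"older continuous.

On a small rectangle in the image of $\Psi$, we have $(\eta_t,\eta_u)=(-\theta_t,s)\circ\Psi^{-1}$. So $\eta\in C^{(j+1)+}$ there. Applying \eqref{eq:sep} on this rectangle gives $a_i,b_i\in C^{(j+1)+}$. Therefore $\partial_uE=-\sum_ia_i'b_i'$ is $C^{j+}$. This is where finite rank gains a derivative.

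Differentiating \eqref{eq:HJ} in $s$ gives $G_{12}/G_{11}=(\partial_uE)\circ\Psi$ a.e., and the right-hand side is $C^{j+}$. Exchanging $s$ and $t$ shows the same for $G_{12}/G_{22}$. Both ratios are at least $\delta$, and together with $\operatorname{tr}G=1$ they determine $G$ smoothly. So $G$ agrees a.e.\ with a $C^{j+}$ function. Now \eqref{eq:beltrami} and (Q3) complete the induction. Hence $\theta\in C^\infty(D_0)$ and $D^2\theta\succ0$.

\emph{Step 3: a determinant identity.} We have $s\circ\Psi^{-1}=\eta_u=\sum_ia_i(t)b_i'(u)$. Whenever $N$ exceeds the number of terms, it follows that
\begin{equation}\label{eq:wronski}
\det\big(D_t^iD_u^js\big)_{0\le i<N,\ 1\le j\le N}=0,
\end{equation}
where $D_t,D_u$ are the partial derivatives in the coordinates $(t,u)$. Put $\alpha=\theta_{ss}$, $\beta=\theta_{st}$ and $\gamma=\theta_{sss}$. Then $D_u=\alpha^{-1}\partial_s$ and $D_t=\partial_t-\beta D_u$. We have $D_us=1/\alpha$ and
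\begin{gather*}
D_u\frac{P}{\alpha^{2r-1}}=\frac{\alpha P_s-(2r-1)\gamma P}{\alpha^{2r+1}},\\
\partial_t\frac{P}{\alpha^{2r-1}}=\frac{\alpha\,(\alpha P_t-(2r-1)\alpha_tP)}{\alpha^{2r+1}} .
\end{gather*}
By induction, $D_t^iD_u^js=P_{ij}/\alpha^{2(i+j)-1}$, where $P_{ij}$ is a universal polynomial in the derivatives of $\theta$ and
\[
P_{ij}\equiv(2i+2j-3)!!\,(-\beta)^i(-\gamma)^{i+j-1}\pmod\alpha ,
\]
with $(-1)!!=1$. Rescaling rows and columns turns \eqref{eq:wronski} into $\det(P_{ij})=0$. As polynomials,
\begin{equation}\label{eq:mod}
\det(P_{ij})\equiv\pm H_N\,\beta^{N(N-1)/2}\gamma^{N(N-1)}\pmod\alpha,
\end{equation}
where $H_N=\det\big((2i+2j-1)!!\big)_{0\le i,j<N}$. This is the Gram determinant of $1,X^2,\dots,X^{2N-2}$ for a standard Gaussian variable $X$, so $H_N>0$.

Fix $z'\in D_0$ and apply this at the origin to $\theta(z'+(s,t+\lambda s))$, for $\lambda\in\R$. The quantities $\alpha,\beta,\gamma,P_{ij}$ become polynomials in $\lambda$. With $v=(1,\lambda)$ and all derivatives taken at $z'$,
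\[
\alpha(\lambda)=D^2\theta[v,v],\qquad\beta(\lambda)=\theta_{st}+\lambda\theta_{tt},\qquad\gamma(\lambda)=D^3\theta[v,v,v].
\]
For each real $\lambda$, $\det(P_{ij})$ vanishes for some $N\ge2$. One $N$ serves infinitely many $\lambda$, so this determinant vanishes for all complex $\lambda$. The quadratic $\alpha$ has two distinct nonreal roots, and $\beta$ is nonzero at both. By \eqref{eq:mod}, $\gamma$ vanishes at both. Thus $\alpha$ divides $\gamma$. Equivalently, at each point of $D_0$ there is a vector $(c_1,c_2)$ such that
\[
\theta_{ijk}=c_i\theta_{jk}+c_j\theta_{ik}+c_k\theta_{ij}.
\]

\emph{Step 4: integration.} This identity forces a quadric by the theorem of Maschke, Pick and Berwald \cite{NS}. We include the short computation. Contracting with $(D^2\theta)^{-1}$ gives $4c_k=\partial_k\log\det D^2\theta$. So $\omega=(\det D^2\theta)^{-1/4}$ satisfies
\begin{equation}\label{eq:omega}
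\omega\theta_{ijk}+\omega_i\theta_{jk}+\omega_j\theta_{ik}+\omega_k\theta_{ij}=0 .
\end{equation}
Apply $\partial_l$, antisymmetrize in $k,l$, and contract with $v_iv_j$. This shows that $(D^2\omega)v$ is parallel to $(D^2\theta)v$ for all $v$, so $D^2\omega=\kappa D^2\theta$ for a function $\kappa$. Symmetry of third derivatives gives $\kappa_k\theta_{ij}=\kappa_j\theta_{ik}$, so $\kappa$ is constant. Hence $\omega=\kappa\theta+A$ with $A$ affine. Now \eqref{eq:omega} says that all third derivatives of $\kappa\theta^2/2+A\theta$ vanish. This gives an equation of degree at most two for the graph, which is nontrivial because $\omega>0$.\qed
\end{proof}

\begin{lemma}\label{lem:ellipsoid}
If $G_*(z)\succ0$ at some ordinary point $z$ of some chart, then $K$ is an ellipsoid.
\end{lemma}

\begin{proof}
The quadric $Q$ from Lemma~\ref{lem:quadric} has a patch of positive Gaussian curvature. It is therefore an ellipsoid, an elliptic paraboloid or a hyperboloid of two sheets. Such a surface has positive curvature everywhere, meets each line at most twice, and touches each plane at most once. It is determined by any open patch.

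Let $\Omega\neq\emptyset$ be the interior of $Q\cap\partial K$ relative to $\partial K$, and let $\Gamma$ be its relative boundary. At each $z'\in\Gamma$, the tangent plane of $Q$ supports $K$, as a limit of supporting planes.

Suppose that $z'\in\Gamma$ is ordinary. In a chart at $z'$, the surface $Q$ is locally the graph of a smooth function that agrees with $\theta$ on open sets arbitrarily close to $z'$. So $G_*(z')$ is the normalized Hessian of this function, which is nonsingular. By Lemma~\ref{lem:quadric}, a neighborhood of $z'$ in $\partial K$ lies in a quadric. That quadric shares a patch with $Q$ and so equals $Q$. Then $z'\in\Omega$, a contradiction.

Thus each point of $\Gamma$ is singular, or is the point where the plane of a facet touches $Q$. By Lemma~\ref{lem:skeleton}(a), $\Gamma$ is countable. A two-dimensional sphere stays connected when a countable set is removed, so $\Omega=\partial K\setminus\Gamma$. Hence the compact surface $\partial K$ lies in $Q$, and $K$ is an ellipsoid.\qed
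\end{proof}

\subsection{The Polyhedral Case}

\begin{lemma}\label{lem:polytope}
If $\det G_*(z)=0$ at every ordinary point $z$ of every chart, then $K$ is a polytope.
\end{lemma}

\begin{proof}
\emph{Step 1: no ordinary point is extreme.} We first check that $G$ has rank one $\mu$-a.e. At $\mu$-almost every ordinary point, $G=G_*$. The relative interiors of facets are $\mu$-null. The remaining points lie on countably many lines and boundaries of facets, by Lemma~\ref{lem:skeleton}(a). On a countably rectifiable curve with normal $\nu$, the derivative of a map $T$ of bounded variation equals $(T^+-T^-)\otimes\nu$ times length, where $T^\pm$ are the traces \cite[Theorem~3.77]{AFP}. Applied to $T=\nabla\theta$, this gives rank one on the remaining points.

Let $z$ be ordinary, and take the kernel of $G_*(z)$ as the $s$-axis. Near $z$ we have $G_{22}\ge1/2$. By \eqref{eq:bound}, $G_{11}/2\le G_{11}G_{22}=G_{12}^2\le\Lambda^2G_{11}^2$. So $G_{11}=0$ or $G_{11}\ge1/(2\Lambda^2)$, $\mu$-a.e. Since $G_{11}$ has essential limit $0$ at $z$, we get $\theta_{ss}=0$ near $z$. Hence $z$ is not extreme.

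\emph{Step 2: the sections are polygons with fixed normals.} Choose a height direction $\xi$ such that $K$ has a single lowest point; almost every $\xi$ qualifies. Use the notation of \eqref{eq:sep}. By Lemma~\ref{lem:skeleton}(b), the set $W$ of $w\in\R^2$ for which $(w,1)$ is parallel to an edge is finite. For almost every $t\in I$, all $a_i$ are differentiable at $t$ and no singular extreme point has height $t$. Fix such a $t$.

For almost every $u\in\R^2$, all $b_i$ are differentiable at $u$ and no facet has an outer normal of the form $(u,\ast)$. Then $K_t$ has a unique maximizer in direction $u$. The corresponding point $z\in\partial K$ has an outer normal $(u,\ast)$, so it is not a regular point of a facet. It is therefore ordinary or singular. By Step~1 and the choice of $t$, it is not extreme. So $z$ lies in the relative interior of an edge. This edge lies in the supporting plane with normal $(u,\ast)$, and it is not horizontal because the maximizer is unique. Consequently
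\[
\partial_th(t,u)\in\{u^\top w:w\in W\}.
\]
The function $\partial_th(t,\cdot)=\sum_ia_i'(t)b_i$ is continuous, so this holds for all $u$.

The coordinate axes and the lines $u^\top(w-w')=0$, for distinct $w,w'\in W$, cut $\R^2$ into finitely many open sectors. On each sector the functions $u^\top w$ take pairwise different values, so $\partial_th(t,\cdot)$ coincides with one of them. Integrating shows that $h(t,\cdot)-h(t',\cdot)$ is linear on each sector for all $t,t'\in I$. Let $t'\downarrow\inf I$, so that $K_{t'}$ tends to a point. We conclude that every $K_t$ is a polygon with edge normals in a fixed finite set.

\emph{Step 3: conclusion.} By Step~2, the normals of $K$ at regular points lie in finitely many planes containing $\xi$. Repeat Step~2 with a direction outside these planes. The normals then lie on finitely many lines. Since $K$ is the intersection of its supporting half-spaces at regular points, it is a polytope.\qed
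\end{proof}

\subsection{Higher Dimensions}\label{app:high}

\begin{proof}[of Theorem~\ref{thm:geom}]
Lemmas~\ref{lem:ellipsoid} and~\ref{lem:polytope} settle the case $p=3$. In general, assume $0\in\inter K$, and call a body \emph{special} if it is a polytope or an ellipsoid.

A body of dimension at least three with $0$ in its interior is special if all its three-dimensional sections through $0$ are special. Indeed, each plane section through $0$ is then a polygon or an ellipse. Two planes that share a line lie in a three-dimensional subspace, so their sections are of the same kind. Any two planes through $0$ each share a line with some third plane. So all these sections are of one kind, and the theorems quoted from \cite{Klee,Busemann} apply.

Let $K'$ be an $(m+1)$-dimensional section of $K$ through $0$. Let $\pi$ be the orthogonal projection of $\spn K'$ onto a three-dimensional subspace $S$. For a plane $L\subset S$ through $0$, the subspace $\pi^{-1}(L)$ has dimension $m$. The sections of $\pi K'$ parallel to $L$ are images of sections of $K$ parallel to $\pi^{-1}(L)$, so they have finite rank. Hence $\pi K'$ is special, and so is its polar $(K')^\circ\cap S$. By the preceding paragraph $(K')^\circ$ is special, and therefore so is $K'$. Thus all three-dimensional sections of $K$ through $0$ are special, and $K$ is special.\qed
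\end{proof}

\end{document}
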